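# Spectrum Alignment on a Fixed Graph: The Flat Spectrum Is Hardest up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum alignment asks for edge weights on a given graph under which the Laplacian has prescribed eigenvalues. It arises in graph coarsening, where the topology of the coarse graph is fixed before its weights are optimized. Only complete graphs can realize every spectrum exactly. We ask how closely an arbitrary graph can realize every spectrum, and answer the question up to a universal constant.

Let $\kappa(H)$ be the smallest condition number of a weighted Laplacian on $H$, which is the error incurred on the spectrum whose nonzero eigenvalues are all equal. We prove that $H$ realizes every spectrum, eigenvalue by eigenvalue, within a factor $O(\kappa(H))$. Thus one semidefinite program determines the worst case of this nonconvex problem up to a constant, and every bounded-degree expander realizes all spectra within a constant factor. We also show that $\Theta(n\min\{n,\epsilon^{-2}\})$ edges are necessary and sufficient for one topology to realize all spectra within a factor $1+\epsilon$.

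## 1 Introduction

A coarsening algorithm outputs a small graph, whose edge weights can then be adjusted to bring its spectrum closer to that of the original graph. Chapter 4 of Cai's dissertation [1], based on joint work with D. Wang and Y. Wang [2], formulates this as *spectrum alignment*: given a topology and a list of eigenvalues, find nonnegative weights whose Laplacian matches the list. The dissertation gives an iterative algorithm that converges to KKT points. It also observes that exact alignment can be impossible, because a tree of large diameter must have many distinct eigenvalues.

Neither statement bounds the error of the best weights. We therefore ask: *how much error can a topology force, and which target spectrum forces it?*

One candidate is the flat target $(0,1,\dots,1)$. Fitting it means minimizing the condition number, which is a convex problem. Other targets seem to require much more of the graph. A large gap after the $j$-th eigenvalue forces the weighted graph to nearly fall into $j$ pieces, each of which must fit its share of the remaining eigenvalues. A target may have such gaps at many scales. Moreover, a well-conditioned graph need not have well-conditioned pieces: in an expander of large girth, all small connected subgraphs are trees. We show that these requirements together cost only a constant factor.

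**Contributions.**

- Every connected graph fits every target within a constant times the factor it needs for the flat target (Theorem 3.1). There is no assumption on degrees, or on the range or multiplicities of the target.
- The main tool is a vertex deletion result (Proposition 3.3). From a graph of optimal condition number $\kappa$, one can delete $\lfloor c_0n/\sqrt\kappa\rfloor$ vertices one at a time so that every intermediate graph has condition number $O(\kappa)$.
- One topology with $O(n/\epsilon^2)$ edges fits all targets within a factor $1+\epsilon$ (Theorem 4.1). For $\epsilon\ge n^{-1/2}$, the flat target alone needs this many edges.

**Table 1.** Worst-case distortion over all targets, for graphs on $n$ vertices.

| Topology | Distortion | Source |
|---|---|---|
| Complete graph | $1$ | [4, 5] |
| Any connected $H$ | $\Theta(\kappa(H))$ | Theorem 3.1 |
| Bounded-degree expander | $\Theta(1)$ | Corollary 3.2 |
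| Hypercube | $\Theta(\log n)$ | Corollary 3.2 |
| Star, square torus | $\Theta(n)$ | Corollary 3.2 |
| Cycle | $\Theta(n^2)$ | Corollary 3.2 |

## 2 Preliminaries

### 2.1 Notations

**Graphs.** All graphs are simple, and $H=(V,E)$ is connected with $n\ge2$ vertices. For weights $w:E\to\mathbb R_{\ge0}$, the Laplacian is defined by
$$f^TL_wf=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2 .$$
Its eigenvalues are $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{n-1}$. If $\|L_w\|\le1$, all weighted degrees are at most $1$ and all weights are at most $1/2$.

**Rayleigh quotients.** By the Courant–Fischer theorem, $\lambda_j\le t$ if the Rayleigh quotient is at most $t$ on a subspace of dimension $j+1$. Likewise, $\lambda_j\ge t$ if it is at least $t$ on a subspace of codimension $j$.

**Other conventions.** We write $\delta_v$ for the indicator vector of $v$, and $J$ for an all-one matrix. In a rooted tree, each vertex counts as its own ancestor and descendant, and $T_u$ is the set of descendants of $u$.

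### 2.2 Problem Statement

**Definition 1 (distortion).** A *target* is a sequence $0=\mu_0\le\mu_1\le\dots\le\mu_{n-1}$. Weights $w$ fit it with *distortion* $D$ if
$$\mu_j/D\le\lambda_j(L_w)\le\mu_j\qquad\text{for all }j.$$
Let $D(H)$ be the infimum of all $D$ such that every target can be fitted on $H$ with distortion $D$.

**Definition 2 (optimal condition number).** Let $\kappa(H)=\min_w\lambda_{n-1}(L_w)/\lambda_1(L_w)$. With $Q=I-J/n$, the number $1/\kappa(H)$ is the value of the semidefinite program
$$\max\{\gamma:\ \gamma Q\preceq L_w\preceq Q,\ w\ge0\}.\tag{1}$$

As in [1], zero weights are allowed. When $\mu_1>0$, a small perturbation makes all weights positive at an arbitrarily small cost in distortion.

### 2.3 Results from the Literature

We use four published results.

**Theorem 2.1 (balanced crown decomposition; [10, Theorem 7]).** Let $K\ge2$ be an integer and let $G$ be a connected graph with at least $K$ vertices. Its vertices can be partitioned into sets $X,W,R$, possibly empty, such that:

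1. No edge joins $X$ to $R$, and every component of $G[X]$ has fewer than $K$ vertices.
2. Each component of $G[X]$ can be assigned to an adjacent vertex of $W$ so that every vertex of $W$, together with its components, has at least $K$ vertices.
3. $R$ is partitioned into connected sets of sizes between $K$ and $3K-3$.

**Theorem 2.2 ([11]).** A fractional assignment of items to admissible bins can be rounded to an integral one that raises each bin's load by at most the largest item size.

**Theorem 2.3 (LP rounding; [12]).** Suppose nonnegative edge values sum to at least $1$ across every cut that separates two terminals, and to at most an integer $b$ at every vertex. Then the graph has a tree of maximum degree at most $2b+3$ that contains all terminals.

**Theorem 2.4 ([13]).** Every $r$-regular bipartite graph has a 2-lift whose new adjacency eigenvalues have absolute value at most $2\sqrt r$.

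## 3 Spectrum Alignment on an Arbitrary Graph

**Theorem 3.1.** There is a universal constant $C$ such that every connected graph $H$ satisfies
$$\kappa(H)\le D(H)\le C\,\kappa(H).$$

**Corollary 3.2.** Let $L$ be the unweighted Laplacian of $H$. Then $D(H)=O(\lambda_{n-1}(L)/\lambda_1(L))$, and this bound is tight up to a constant if $H$ is edge-transitive.

For the tightness, average a solution of (1) over the automorphisms of $H$, which makes all its weights equal.

**Remark 1 (the constant cannot be 1).** Unit weights give $\kappa(C_5)<2.62$ for the 5-cycle. To fit the target $(0,0,1,1,1)$, the edges of positive weight must form two components, one of which is a path on $r\in\{3,4\}$ vertices. Let $x,y$ be its first two weights, and restrict its quadratic form to vectors that are constant on the last $r-2$ vertices. The two nonzero eigenvalues of the restriction have sum $2x+y\frac{r-1}{r-2}$ and product $xy\frac r{r-2}$. The squared sum is at least $16/3$ times the product, so their ratio is at least $3$. By interlacing, $D(C_5)\ge3$.

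### 3.1 High-level Overview

We split the target at a window of indices $[a,2a]$ on which it is nearly constant.

- The eigenvalues below the window come from $a$ weakly attached vertices. The graph must stay well conditioned as these vertices are removed one at a time (Section 3.2).
- The eigenvalues in the window come from the rest of the graph, weighted as for the flat target.
- The eigenvalues above the window come from a spanning tree (Section 3.3).

A tree is usually much worse conditioned than $H$. We compensate by choosing the last window before an index of order $n/\sqrt{\kappa(H)}$. The target then grows at least cubically from the window up to that index. Beyond that index, the relevant branches of the tree have only $O(\sqrt{\kappa(H)})$ vertices, and the target can be arbitrary.

### 3.2 Deleting Vertices While Keeping the Gap

**Proposition 3.3.** Let $\kappa=\kappa(H)$, $c_0=10^{-8}$ and $m=c_0n/\sqrt\kappa$. There are weights $w$ with $\|L_w\|\le1$ and distinct vertices $u_1,\dots,u_{\lfloor m\rfloor}$ with the following property. For every integer $0\le t\le m$, the weighted graph induced on $S_t=V\setminus\{u_1,\dots,u_t\}$ has $\lambda_1\ge c_0/\kappa$.

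The proof, in Section 7.1, uses the barrier method of [7]. A barrier step needs enough vertices that are far from being cut vertices. If there are too few, we show that a random spanning tree has few leaves, so a few paths cover the graph. We rule this out by choosing the weights from a minimum cover by short paths.

### 3.3 Steep Targets on Trees

**Definition 3 (tame tree).** For an integer $K\ge2$ and a rooted tree, put $\beta(u)=\min\{|T_u|,K\}$. The tree is *$K$-tame* if, for every vertex $v$,
$$\sum_{u\text{ child of }v}\beta(u)\le28K .$$

**Proposition 3.4.** If a graph has weights with $\|L\|\le1$ and $\lambda_1(L)\ge1/K$, then it has a $K$-tame spanning tree.

**Proposition 3.5.** Let $T$ be a $K$-tame tree on $N$ vertices, and let $k=N/\sqrt K$ and $0<\theta\le1$. Suppose a target $\nu$ satisfies
$$\nu_i\ge\theta\left(\frac{\min\{i,k\}}{j}\right)^3\nu_j\qquad(1\le j\le i\le N-1).\tag{2}$$
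Then $T$ has weights whose Laplacian satisfies
$$c_\theta\,\nu_j/K\le\lambda_j\le C_\theta\,\nu_j\qquad\text{for all }j,$$
where $c_\theta,C_\theta>0$ depend only on $\theta$.

The proofs are in Sections 7.2 and 7.3.

### 3.4 Proof of Theorem 3.1

The flat target gives $D(H)\ge\kappa(H)$. For the upper bound, fix a target $\mu$ and use the notation of Proposition 3.3.

**The window.** Let $a$ be the largest integer in $[0,m]$ with $\mu_{2a}\le8\mu_a$. It exists because $a=0$ qualifies. For integers $a<x\le y\le n-1$,
$$\mu_y\ge\frac18\left(\frac{\min\{y,m\}}x\right)^3\mu_x.\tag{3}$$
If $x>m$, this follows from monotonicity. Otherwise take the largest $r$ with $2^rx\le\min\{y,m\}$. The maximality of $a$ gives $\mu_y\ge\mu_{2^rx}\ge8^r\mu_x$, which implies (3).

**The low part.** Let $L_t$ be the Laplacian of the weighted graph induced on $S_t$, padded with zeros to a matrix on $V$. Then $I\succeq L_0\succeq L_1\succeq\cdots$ and $\lambda_{t+1}(L_t)\ge c_0/\kappa$. Put
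$$L^{\rm low}=\sum_{t=1}^a(\mu_t-\mu_{t-1})L_{t-1}.$$

**The tree part.** Let $N=n-a$ and $K=\lceil\kappa/c_0\rceil$. By Proposition 3.4, $H[S_a]$ has a $K$-tame spanning tree. Define a target for it by
$$\nu_j=0\quad(j\le a),\qquad \nu_j=\mu_{a+j}\quad(a<j<N).$$
For $a<j\le i$ we have $a+j\le2j$ and $\min\{a+i,m\}\ge c_0\min\{i,k\}$, since $m\ge c_0k$. So (3) implies (2) with $\theta=c_0^3/64$. For $j\le a$, condition (2) is trivial. Let $L^{\rm tree}$ be the Laplacian given by Proposition 3.5, padded with zeros. The padding shifts eigenvalue indices by $a$.

We now bound the eigenvalues of $L=L^{\rm low}+L^{\rm tree}$, which is a weighted Laplacian on $H$.

**Lower bounds.**

- For $1\le j\le a$, we have $L\succeq\mu_jL_{j-1}$, so $\lambda_j(L)\ge c_0\mu_j/\kappa$.
- For $a<j\le2a$, we have $\lambda_j(L)\ge\lambda_a(L)\ge c_0\mu_j/(8\kappa)$.
- For $j>2a$, we have $\lambda_j(L)\ge\lambda_j(L^{\rm tree})\ge c_\theta\nu_{j-a}/K=c_\theta\mu_j/K$.

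**Upper bounds.**

- For $j\le a$, the vectors that are constant on $S_j$ form a space of dimension $j+1$. They lie in the kernels of $L^{\rm tree}$ and of all $L_t$ with $t\ge j$. Hence $\lambda_j(L)\le\mu_j$.
- For $j>a$, we have $\lambda_j(L)\le\|L^{\rm low}\|+C_\theta\nu_{j-a}\le(1+C_\theta)\mu_j$.

Thus $L/(1+C_\theta)$ fits $\mu$ with distortion $O(\kappa)$. ∎

## 4 Sparse Topologies with Distortion $1+\epsilon$

Theorem 3.1 does not give distortion close to $1$. If the topology may be designed, this regime also has a tight answer.

**Theorem 4.1.** For $n\ge2$ and $0<\epsilon\le1$, the minimum number of edges in an $n$-vertex graph with $D(H)\le1+\epsilon$ is $\Theta(n\min\{n,\epsilon^{-2}\})$.

The exact construction of [4] can be written as a nonnegative combination of complete graphs on the sets $[i]=\{1,\dots,i\}$. We build one sparse graph that contains an approximation of each of them. See Section 7.4 for the proof.

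## 5 Related Work

**Inverse eigenvalue problems.** Colin de Verdière [3] realized every simple spectrum on the complete graph. Forrow, Woodhouse and Dunkel [4] gave explicit weights for every spectrum and then sparsified the result, so their sparse topology depends on the target. Fallat, Gupta and Lin [5] studied exact realizability on a fixed graph, with results for stars, complete graphs and small graphs; see also [6].

The closest result to ours is [5, Theorem 2.5]. It shows that only the complete graph realizes every spectrum, and its proof uses the flat target to exclude all other graphs. Theorem 3.1 shows that the same target governs the approximation error on every graph.

**Condition numbers and sparsification.** Program (1) is closely related to the fastest mixing Markov chain problem [8]. Batson, Spielman and Srivastava [7] showed that any one Laplacian has a $(1+\epsilon)$-approximation with $O(n/\epsilon^2)$ edges. The lower bound in Theorem 4.1 is essentially theirs, and [9] sharpens its constant for graphs of large girth. The new part of Theorem 4.1 is that one topology serves all targets. Its construction uses iterated 2-lifts, following [13, 14].

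**Changing vertex sets.** Expander pruning [15] restores conductance after adversarial edge deletions. The expanding expanders of [16] grow one vertex at a time, with some rewiring. Proposition 3.3 instead finds nested induced subgraphs of an arbitrary graph. It works directly with the gap, which avoids the quadratic loss in Cheeger's inequality.

## 6 Concluding Remarks

Up to a constant, the worst-case error of spectrum alignment on a topology is its optimal condition number. The constant in our proof is very large, and the best constant remains open.

Like the alignment problem in [1], our results concern the eigenvalues of the combinatorial Laplacian and do not constrain its eigenvectors. By Courant–Fischer, the upper bounds extend to the doubly-weighted Laplacian of [1], with an extra factor equal to the ratio of the largest to the smallest cluster size. We do not know whether Theorem 3.1 holds for arbitrary vertex weights when $\kappa$ is defined with the same weights.

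## 7 Missing Proofs

### 7.1 Proof of Proposition 3.3

Consider a weighted graph on a set $S$, with $|S|\ge2$, whose Laplacian $L$ has $\lambda_1>0$. Edges of weight zero are ignored. For a vertex $v$, let $d_v$ be its weighted degree, and put $\bar f_v=d_v^{-1}\sum_uw_{uv}f(u)$. Define a symmetric matrix $C_v\succeq0$ by
$$f^TC_vf=\sum_uw_{uv}(f(u)-\bar f_v)^2 .$$
Then
$$\sum_uw_{uv}(f(u)-f(v))^2=f^TC_vf+d_v(f(v)-\bar f_v)^2.\tag{4}$$
Summing over $v$ gives $\sum_vC_v\preceq2L$. If $L_{S-v}$ is the Laplacian of the graph with $v$ deleted, (4) also gives
$$f^T(L-C_v)f=f^TL_{S-v}f+d_v(f(v)-\bar f_v)^2.\tag{5}$$

Write $L^{+/2}$ for the square root of the pseudoinverse, and put
$$A_v=L^{+/2}C_vL^{+/2},\qquad\rho_v=\|A_v\|\le1,\qquad B=\sum_{v\in S}(1-\rho_v).$$
A cut vertex has $\rho_v=1$. The first lemma describes graphs with small $B$.

**Lemma 7.1.** The set $S$ can be partitioned into at most $3B$ paths, where a single vertex counts as a path. If $\|L\|\le1$, then $|S|\le22B/\sqrt{\lambda_1}$.

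*Proof.* For an edge $e=uv$, let $z_e=\sqrt{w_e}\,L^{+/2}(\delta_u-\delta_v)$, and let $\tau_e=\|z_e\|^2\le1$ be its leverage score. The matrix $\sum_ez_ez_e^T$ is the projection onto $\mathbf 1^\perp$.

**First step: $\sum_e\tau_e(1-\tau_e)\le2B$.** Let $Y_v=\sum_{e\ni v}z_ez_e^T\preceq I$. By (4), $Y_v=A_v+P_v$, where $P_v=d_v^{-1}L^{1/2}\delta_v\delta_v^TL^{1/2}$ is a projection of rank one. Since $A_v\succeq0$ and $Y_v\preceq I$, we have $A_vP_v=0$. Also $\sum_v\operatorname{tr}A_v=2(|S|-1)-|S|\le|S|$. Therefore
$$\sum_v\operatorname{tr}(Y_v-Y_v^2)=\sum_v\operatorname{tr}(A_v-A_v^2)\le\sum_v(1-\rho_v^2)\le2B.$$
The graph is simple, so for distinct edges $e,e'$, some endpoint of $e$ is not on $e'$. Hence
$$\sum_v\operatorname{tr}(Y_v-Y_v^2)=\sum_v\sum_{e\ni v,\ e'\not\ni v}\langle z_e,z_{e'}\rangle^2\ge\sum_{e\ne e'}\langle z_e,z_{e'}\rangle^2=\sum_e\tau_e(1-\tau_e).$$

**Second step: the paths.** Draw a spanning tree with probability proportional to the product of its weights. By Kirchhoff's theorem, it contains $e$ with probability $\tau_e$.

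Apply the matrix-tree theorem, taking a Schur complement at $v$ in (5). This shows that the principal cofactors of $L-C_v$ equal $d_v$ times the total weight of the spanning trees on $S-v$. That product is the total weight of the spanning trees in which $v$ is a leaf. For a symmetric matrix with zero row sums, the determinant on $\mathbf 1^\perp$ is $|S|$ times any principal cofactor. So
$$\Pr[v\text{ is a leaf}]=\det(I-A_v)\le1-\rho_v .$$
In particular, $B\ge2$. Together with the first step, this shows that some spanning tree $T$ satisfies
$$\#\{\text{leaves of }T\}+\sum_{e\notin T}\tau_e\le3B.$$
Root $T$, and let every vertex that has children keep the edge to one of them. This partitions $S$ into at most as many paths as $T$ has leaves. The number of discarded tree edges is smaller than the number of paths. Thus there are at most $3B$ paths, and the edges outside them have total leverage at most $3B$.

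**Third step: the size of $S$.** Write $L=L_{\rm path}+L_{\rm off}$ accordingly. The matrix $L^{+/2}L_{\rm off}L^{+/2}$ has trace at most $3B$, so at most $6B$ of its eigenvalues exceed $1/2$. Hence, on a subspace of codimension $r\le6B+1\le7B$,
$$f^TL_{\rm path}f\ge\tfrac12f^TLf\ge\tfrac12\lambda_1\|f\|^2 .$$
If $r=|S|$, the claim follows from $\lambda_1\le1$. Otherwise, concatenate the paths and raise all their weights to $1/2$. The $r$-th eigenvalue of the resulting path is at most $\frac12(\pi r/|S|)^2$. So $|S|\le\pi r/\sqrt{\lambda_1}\le22B/\sqrt{\lambda_1}$. ∎

For $0<s<\lambda_1$, define the potential $\Phi_s(L)=\sum_{i\ge1}s/(\lambda_i-s)$.

**Lemma 7.2.** Let $0<s<\lambda_1(L)$, $0<\eta<1$ and $s'=(1-\eta)s$. If $B>2/\eta+2\Phi_s(L)$, then some vertex $v$ satisfies
$$\lambda_1(L_{S-v})>s'\qquad\text{and}\qquad\Phi_{s'}(L_{S-v})\le\Phi_s(L).$$

*Proof.* Work on $\mathbf 1^\perp$. Let $G=(L-s'I)^{-1}$ and $Z=s'\operatorname{tr}(LG^2)$. Then
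$$\Phi_s(L)-\Phi_{s'}(L)=\sum_{i\ge1}\frac{\eta s\lambda_i}{(\lambda_i-s)(\lambda_i-s')}\ge\eta Z.$$
Also $G-L^{-1}\succeq0$ and $\operatorname{tr}(L(G-L^{-1}))=\Phi_{s'}(L)\le\Phi_s(L)$. Since $\sum_vC_v\preceq2L$,
$$\sum_v\left[\frac{s'\operatorname{tr}(C_vG^2)}{\eta Z}+\operatorname{tr}\big(C_v(G-L^{-1})\big)\right]\le\frac2\eta+2\Phi_s(L)<B.$$
So for some $v$ the bracket is smaller than $1-\rho_v$. Put $\sigma=\|C_v^{1/2}GC_v^{1/2}\|$. Since $\sigma\le\rho_v+\operatorname{tr}(C_v(G-L^{-1}))$, we obtain
$$s'\operatorname{tr}(C_vG^2)<(1-\sigma)\eta Z.$$
In particular $\sigma<1$, so $L-C_v\succ s'I$. The Woodbury identity gives
$$\Phi_{s'}(L-C_v)\le\Phi_{s'}(L)+\frac{s'\operatorname{tr}(C_vG^2)}{1-\sigma}\le\Phi_s(L).$$

Finally, extend each vector on $S-v$ by setting $f(v)=\bar f_v$. By (5), this linear map takes the form of $L_{S-v}$ to that of $L-C_v$, and it does not decrease norms. So $\lambda_i(L_{S-v})\ge\lambda_i(L-C_v)$ for $i\le|S|-2$, and both claims follow. ∎

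*Proof of Proposition 3.3.* Let $h=\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$. Partition $V$ into the minimum number $q$ of paths of $H$ with at most $h$ vertices each. Then $q\ge n/(2\sqrt\kappa)$.

Let $L'$ be the unweighted Laplacian of these paths. Let $L''$ be a Laplacian on $H$ with $\lambda_1,\dots,\lambda_{n-1}\in[1/\kappa,1]$. We use the weights of $L=(L'+L'')/5$, so that $\|L\|\le1$ and $\lambda_1(L)\ge1/(5\kappa)$.

For a path on $r\le h$ vertices, the reciprocals of the nonzero eigenvalues sum to $(r^2-1)/6\le\kappa$. Bound $\lambda_j(L)$ from below using $L''$ for $j<q$, and using $L'$ for $j\ge q$. This gives $\operatorname{tr}L^+\le10q\kappa$.

Set $\xi=10^{-7}$, so that $m\le\xi q/2$. If $m<1$, we are done. Otherwise put
$$\eta=\frac1{\xi q}\le\frac12,\qquad s_t=\frac{\xi}{5\kappa}(1-\eta)^t .$$
For $t\le m$ we have $s_t\ge s_0/2=c_0/\kappa$. We choose the vertices so that the graph on $S_t$ satisfies
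$$\lambda_1>s_t\qquad\text{and}\qquad\Phi_{s_t}\le4\xi q.$$
This holds for $t=0$, since $\Phi_{s_0}(L)\le2s_0\operatorname{tr}L^+\le4\xi q$.

Suppose it holds for some $t\le m-1$. Apply Lemma 7.1 to the graph on $S_t$ and cut the resulting paths into pieces of at most $h$ vertices. Add the $t$ deleted vertices as one-vertex paths. By the minimality of $q$,
$$q\le t+3B+\frac{|S_t|}h\le\frac q2+3B+22B\sqrt{10/\xi}\le\frac q2+\frac{73B}{\sqrt\xi}.$$
Therefore
$$B\ge\frac{\sqrt\xi\,q}{146}>10\xi q\ge\frac2\eta+2\Phi_{s_t},$$
and Lemma 7.2 provides $u_{t+1}$. ∎

### 7.2 Proof of Proposition 3.4

Let the graph be $G$, with $N$ vertices and weights $w$. If $N\le4K$, every rooted spanning tree is tame, so assume $N>4K$. The Rayleigh quotient of a centered indicator vector gives
$$w(\partial A)\ge\frac{|A|}{2K}\qquad\text{whenever }|A|\le N/2,\tag{6}$$
where $\partial A$ is the set of edges leaving $A$. Take $X,W,R$ from Theorem 2.1.

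**First step: connected blocks of size at most $9K$.** Let $A$ be a union of components of $G[X]$, and let $\Gamma(A)\subseteq W$ be its set of outside neighbors. We claim that $|A|\le8K|\Gamma(A)|$.

If $|A|\le N/2$, then (6) gives $|\Gamma(A)|\ge|A|/(2K)$, since weighted degrees are at most $1$. Otherwise, some of the components in $A$ have total size between $N/4$ and $N/2$. Applying the first case to them gives $|\Gamma(A)|\ge N/(8K)$, and the claim follows.

By the max-flow min-cut theorem, the components can be assigned fractionally to adjacent vertices of $W$ with loads at most $8K$. Round this assignment by Theorem 2.2. Each vertex of $W$ with its assigned components forms one block, and each part of $R$ forms one block. The blocks partition $G$, are connected, and have at most $9K$ vertices each.

**Second step: a tree of bounded degree that meets every block.** Take as terminals all vertices of $W$ and one vertex from each part of $R$. By items 2 and 3 of Theorem 2.1, there are disjoint trees on exactly $K$ vertices, one rooted at each terminal. For an edge $e$ in one of these trees, let $n_e$ be the number of vertices below it. For all other edges let $n_e=0$. Put
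$$y_e=4w_e+2n_e/K.$$
These values sum to at most $8$ at each vertex.

Let $A$ be the smaller side of a cut that separates two terminals. If $|A|\ge K/2$, then $y(\partial A)\ge1$ by (6). Otherwise, take a terminal in $A$. More than $K/2$ vertices of its tree lie outside $A$, and each lies below an edge of $\partial A$. Again $y(\partial A)\ge1$.

By Theorem 2.3, a tree $T_0$ of maximum degree at most $19$ contains all terminals.

**Third step: extension.** Root $T_0$ at any vertex. Attach the remaining vertices one at a time, using only edges inside blocks. Every vertex $v$ has at most $19$ children in $T_0$, and the subtrees of its other children lie in the block of $v$. So the sum in Definition 3 is at most $19K+9K$. ∎

### 7.3 Proof of Proposition 3.5

We first decide which edge receives which target value. For an ordering $v_0,\dots,v_{N-1}$ of the vertices that starts at the root, let $e_i$ be the edge from $v_i$ to its parent. Let $F_j=T-\{e_1,\dots,e_j\}$, a forest with $j+1$ components.

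**Lemma 7.3.** There are such an ordering and an integer $p\ge0$, with $N/(60K)-1\le p<N/K$, for which the following hold with universal constants.

- **(a)** For $0\le j\le p$, every component of $F_j$ has $\Theta(N/(j+1))$ vertices.
- **(b)** For $1\le j\le i<N$, every component $Z$ of $T-\{v_0,\dots,v_{j-1}\}$ contains $O(i/j)$ of the vertices $v_j,\dots,v_i$. In particular, $|Z|=O(N/j)$.

*Proof.* **First step: balanced cuts.** Let $X$ be a subtree with more than $60K$ vertices, and consider the branches at a centroid of $X$. Each has at most $|X|/2$ vertices. One may pass through the parent of the centroid, and at most $28$ pass through children $u$ with $|T_u|\ge K$. By tameness, the others have at most $28K$ vertices in total. So some branch has at least $(|X|-1-28K)/29\ge|X|/60$ vertices. Hence some edge splits $X$ into two parts of size at least $|X|/60$.

Starting from $T$, split a largest component in this way until all components have at most $60K$ vertices. Call the deleted edges $e_1,\dots,e_p$, and call the components of $F_p$ *clusters*. At every stage the component sizes are within a factor $60$ of each other, which proves (a). If $p\ge1$, all clusters have more than $K$ vertices. The bounds on $p$ follow.

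**Second step: the remaining vertices.** Number the vertices of each cluster $Y$ from $0$ to $|Y|-1$ in depth-first preorder. Let $U_\ell(Y)$ consist of the vertices whose numbers are multiples of $2^\ell$, together with their pairwise lowest common ancestors. This set is closed under lowest common ancestors, and its size lies between $\lceil|Y|/2^\ell\rceil$ and $2\lceil|Y|/2^\ell\rceil$.

Let $U_\ell=\bigcup_YU_\ell(Y)$, and let $\ell_*$ be minimal with $2^{\ell_*}\ge\max_Y|Y|$. Then
$$\{v_0,\dots,v_p\}=U_{\ell_*}\subseteq\dots\subseteq U_1\subseteq U_0=V(T).$$
Complete the ordering so that each $U_\ell$ is an initial segment. The clusters have comparable sizes, so $|U_\ell(Y)|=\Theta(|Y|/2^\ell)$ for $\ell\le\ell_*$. Say that $i>p$ has *level* $\ell$ if $v_i\in U_\ell\setminus U_{\ell+1}$. In that case $i=\Theta(N/2^\ell)$.

**Third step: (b) for $j\le p$.** The set $Z$ lies in a component $X$ of $F_{j-1}$, and $|X|=O(N/j)$ by (a). If $i\le p$, each of $v_j,\dots,v_i$ that lies in $X$ is the top vertex of its own component of $F_i$. By (a), $X$ contains $O(i/j)$ such components. If $i>p$ has level $\ell$, then $|X\cap U_\ell|=O(|X|/2^\ell)=O(i/j)$, because $X$ is a union of clusters.

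**Fourth step: (b) for $j>p$.** Let $j$ and $i$ have levels $g\ge\ell$. Then $Z$ lies in a component $Z'$ of $Y-U_{g+1}$ for some cluster $Y$. At most one vertex $u\in U_{g+1}(Y)$ has its parent in $Z'$, since two such vertices would have their lowest common ancestor in $Z'$.

So $Z'$ is a full subtree of $Y$, possibly with the descendants of $u$ removed. Its preorder numbers form at most two intervals, which contain no multiple of $2^{g+1}$. They therefore contain at most $2^{g+2-\ell}$ multiples of $2^\ell$. Every vertex of $Z'\cap U_\ell$ belongs to the closure of these multiples and $u$ under lowest common ancestors. Hence $|Z'\cap U_\ell|=O(2^{g-\ell})=O(i/j)$. ∎

*Proof of Proposition 3.5.* Implicit constants may now depend on $\theta$. Use the ordering of Lemma 7.3, and let $v_i'$ be the parent of $v_i$. Give $e_i$ the weight
$$w_i=\nu_i\,x_i\,\max\left\{1,\frac N{Ki}\right\},\qquad\text{where } x_i=\frac{\beta(v_i)}{\beta(v_i')}\le1.$$
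The numbers $x_i$ on the edges from a vertex $v$ to its children sum to at most $1$ if $|T_v|\le K$, and to at most $28$ otherwise. So they sum to at most $29$ over all edges at $v$. Write $\nabla_if=f(v_i)-f(v_i')$.

**Lower bound.** Fix $j\ge1$ with $\nu_j>0$, and let $f$ vanish on $v_0,\dots,v_{j-1}$. Let $Z$ be a component of $T-\{v_0,\dots,v_{j-1}\}$. For $v_i\in Z$, let $n_i=|T_{v_i}\cap Z|$. For $v\in Z$, let $I(v)$ be the set of indices of its ancestors in $Z$.

We have $f(v)=\sum_{i\in I(v)}\nabla_if$. As in the path method for Poincaré inequalities [17], Cauchy–Schwarz gives
$$f(v)^2\le R(v)\sum_{i\in I(v)}\frac{w_i(\nabla_if)^2}{n_i},\qquad\text{where }R(v)=\sum_{i\in I(v)}\frac{n_i}{w_i}.$$
Each index $i$ occurs for exactly $n_i$ vertices $v$. Summing over all $v$ and $Z$ gives $\|f\|^2\le\max_vR(v)\cdot f^TLf$. It therefore suffices to show $R(v)=O(K/\nu_j)$. All indices in $I(v)$ are at least $j$, and we divide them into three groups.

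1. *Indices with $x_i<1/2$.* Here $\beta(v_i)<K$, so $n_i\le\beta(v_i)$ and $n_i/w_i\le\beta(v_i')/\nu_j$. Along the path down to $v$, the function $\beta\le K$ is nonincreasing, and it at least halves across each such edge. These terms sum to at most $2K/\nu_j$.

2. *Indices with $x_i\ge1/2$ and $i\le k$.* By (2) and the bound $|Z|=O(N/j)$,
$$\frac{n_i}{w_i}\le\frac{2|Z|Ki}{N\nu_i}=O\!\left(\frac K{\nu_j}\cdot\frac{j^2}{i^2}\right).$$
By Lemma 7.3(b), only $O(2^r)$ of these indices lie in $[2^rj,2^{r+1}j)$. Summing over $r\ge0$ gives $O(K/\nu_j)$.

3. *Indices with $x_i\ge1/2$ and $i>k$.* We have $\nu_i\ge\theta(k/j)^2\nu_j$, by (2) if $j\le k$ and by monotonicity otherwise. There are at most $|Z|$ terms, each at most $2|Z|/\nu_i$. Their sum is $O(N^2/(k^2\nu_j))=O(K/\nu_j)$.

The vectors $f$ form a subspace of codimension $j$, so $\lambda_j=\Omega(\nu_j/K)$.

**Upper bound.** Fix $j\ge1$, and let $f$ be constant on each component of $F_j$. These vectors form a space of dimension $j+1$, and only $e_1,\dots,e_j$ contribute to $f^TLf$.

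For $p<i\le j$ we have $w_i\le60\nu_jx_i$. By the bound on the sum of the $x_i$ at a vertex, these edges contribute $O(\nu_j)\|f\|^2$.

It remains to treat $i\le j':=\min\{j,p\}$ when $j'\ge1$. Since $j'<N/K\le k$, condition (2) gives
$$w_i\le\frac1\theta\left(\frac i{j'}\right)^2\frac{\nu_jN}{Kj'}.\tag{7}$$
Fix a component $X$ of $F_j$ and an integer $1\le t\le j'$. The edges $e_i$ that touch $X$ and satisfy $t\le i\le\min\{2t,j'\}$ all lie in the component of $F_{t-1}$ containing $X$. By Lemma 7.3(a), this component splits into $O(1)$ components of $F_{\min\{2t,j'\}}$. So there are $O(1)$ such edges.

Summing (7) over dyadic ranges, the edges $e_i$ with $i\le j'$ that touch $X$ have total weight $O(\nu_jN/(Kj'))$. This is $O(\nu_j|X|)$: if $j\le p$, then $|X|=\Omega(N/j)$, and if $j>p$, then $N/(Kp)\le120$. Since $(\nabla_if)^2\le2f(v_i)^2+2f(v_i')^2$, these edges also contribute $O(\nu_j)\|f\|^2$. Hence $\lambda_j=O(\nu_j)$. ∎

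### 7.4 Proof of Theorem 4.1

**Upper bound.** Let $Q_i$ be the orthogonal projection onto the vectors that are supported on $[i]$ and sum to zero. These projections have nested ranges, and $Q_i$ has rank $i-1$. So the matrix
$$\sum_{j=1}^{n-1}(\mu_j-\mu_{j-1})\,Q_{n-j+1}\tag{8}$$
has spectrum $\mu$. It suffices to find a graph $H$ that supports, for every $2\le i\le n$, a Laplacian $\widetilde Q_i$ with
$$(1-\epsilon/3)Q_i\preceq\widetilde Q_i\preceq(1+\epsilon/3)Q_i .$$
Substituting these into (8) and rescaling gives distortion at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

Let $d$ be the smallest power of two with $14/\sqrt d\le\epsilon/3$. Each $Q_i$ is the Laplacian of a weighted complete graph on $[i]$, so for $n\le d$ we take $H=K_n$. Assume $n>d$.

Label the vertices of $K_d$ by binary strings, and group its edges by the first position $t$ at which their endpoints differ. Group $t$ is a $(d/2^t)$-regular bipartite graph. For $M=2^rd$, apply Theorem 2.4 to each group $r$ times, and superimpose the resulting lifts on common fibers. This gives a lift $G_M$ of $K_d$ with $M$ vertices. Let $A$ be its adjacency matrix.

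On vectors that sum to zero on each fiber, $A$ has norm at most $\sum_{t\ge1}2\sqrt{d/2^t}\le5\sqrt d$. On vectors that are constant on each fiber, $A-(d/M)J$ acts as $-I$. Hence
$$\|A-(d/M)J\|\le5\sqrt d.$$

Number the vertices of $G_M$ fiber by fiber, and let $M/2<i\le M$. Each vertex has exactly one neighbor in every other fiber. So all degrees in the subgraph induced on $[i]$ are within $2$ of $y=di/M>d/2$. The Laplacian of this subgraph therefore differs from $yQ_i$ by at most $2+5\sqrt d\le7\sqrt d$ in norm. Both matrices vanish on the kernel of $Q_i$, so dividing by $y$ gives the required $\widetilde Q_i$.

Let $H$ be the union of $G_d=K_d,\ G_{2d},\ G_{4d},\dots$, up to the first $M\ge n$, restricted to $[n]$. The indices $i\le d$ are served by $K_d$. The graph $H$ has at most $\sum_MdM/2<2dn=O(n/\epsilon^2)$ edges.

**Lower bound.** If $D(H)\le1+\epsilon$, then $\kappa(H)\le1+\epsilon$, so some Laplacian on $H$ satisfies $Q\preceq L\preceq(1+\epsilon)Q$. Suppose a vertex $v$ has $r\le n/4$ neighbors. The vector $(L-Q)\delta_v$ has norm at most $\epsilon$. Its entries at these neighbors sum to $r/n-L_{vv}\le-1/4$, because $L_{vv}\ge Q_{vv}\ge1/2$. By Cauchy–Schwarz, $\epsilon\sqrt r\ge1/4$. Hence every degree is at least $\min\{n/4,\ 1/(16\epsilon^2)\}$. ∎
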